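\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\dimB{\overline{\dim}\,}
\def\dist{\operatorname{dist}}

\title{The critical dimension of the index set\\ for whole-sequence convergence of DC algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a difference of convex functions (DC) of the form $g-\max_{t\in T}h_t$, where $T$ is a compact metric space. For finite $T$, Le Thi, Huynh and Pham Dinh proved that bounded sequences generated by their algorithm converge when each piece $g-h_t$ satisfies the \L ojasiewicz inequality. We determine how large $T$ may be. Throughout, the $h_t$ are uniformly strongly convex, $\nabla h_t(x)$ is locally Lipschitz in $(x,t)$, and the pieces satisfy the \L ojasiewicz inequality with exponent $\theta\in(0,1)$, uniformly in $t$.

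If the upper box dimension of $T$ is below $(1-\theta)/\theta$, bounded sequences have finite length, provided that $\theta\ge1/2$ or that each step linearizes an active $h_t$, as in the DC Algorithm (DCA). Under any larger bound on the dimension, we construct a program and a starting point for which the limit points fill a closed curve, however the indices are chosen. Over compact sets $T\subset\R^N$, convergence of bounded DCA sequences is guaranteed if and only if $\theta\le1/(N+1)$. For the general algorithm, finite length is guaranteed if and only if $\theta\le1/(2N)$.
\end{abstract}

\section{Introduction}

Descent methods for nonconvex problems usually come with two guarantees. The first says that limit points are stationary. The second says that there is only one limit point, and it needs a geometric hypothesis such as the \L ojasiewicz inequality \cite{AMA,AB}. We examine the second guarantee for the DC program
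\[
(P)\qquad \inf\{f(x):=g(x)-h(x):\ x\in\R^n\},\qquad h(x)=\max_{t\in T}h_t(x),
\]
with $g$ convex and each $h_t$ convex and differentiable. The objective is the lower envelope of the \emph{pieces} $f_t:=g-h_t$.

Pang, Razaviyayn and Alvarado \cite{PRA} showed how to reach directional stationary points of $(P)$ for finite $T$, and Lu, Zhou and Sun \cite{LZS} treated certain infinite index sets. Le Thi, Huynh and Pham Dinh \cite{LHP} recently gave a single scheme for all compact $T$, together with randomized versions. Their results on limit points apply to infinite $T$. Their theorem on the whole sequence \cite[Theorem 3.3]{LHP} requires $T$ to be finite.

That theorem has an unusual hypothesis: the \L ojasiewicz inequality is imposed on each piece, and not on $f$. Other convergence theorems impose such an inequality on the objective or on a primal--dual function \cite{BB,LHP18,Niu}, or use error bounds for a finite maximum \cite{DT}. The piecewise hypothesis makes sense for any $T$, and it can hold when $f$ satisfies no \L ojasiewicz inequality (Remark \ref{rem:notKL}). It is therefore natural to ask how many pieces it can tolerate. Nonconvergent descent sequences are known \cite{AMA,Niu,PdM}, but we are not aware of a result that relates convergence to the size of $T$.

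\medskip
\textbf{Our contributions.}
We show that the answer is given by the covering numbers of $T$, which appear in \cite[Remark 4]{LHP} as the cost of an iteration. The statements below concern bounded sequences under assumptions (A1) and (A2) of Section 2, which are uniform versions of those in \cite{LHP}. We write $\dimB T$ for the upper box dimension.

i) \textit{Convergence below a critical dimension.}
If $\dimB T<(1-\theta)/\theta$, the iterates have finite length whenever $\theta\ge1/2$ or only active functions $h_t$ are linearized. In the remaining case $\dimB T<1/(2\theta)$ suffices (Theorem \ref{thm:pos}).

ii) \textit{Divergence above it.}
For every $\theta$, index sets of dimension arbitrarily close to $(1-\theta)/\theta$ allow divergence, for all choices of indices at once. For $\theta>1/2$ the example lies in $\R^3$, and $T$ can be an interval or a convergent sequence (Theorem \ref{thm:large}). For $\theta\le1/2$ all pieces are convex, and the number of variables depends on the parameters (Theorem \ref{thm:small} and Remark \ref{rem:half}). For $\theta<1/2$ the bound $1/(2\theta)$ is also optimal for finite length (Theorem \ref{thm:zigzag}).

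iii) \textit{Exact exponents for $N$ parameters.}
Over compact $T\subset\R^N$, convergence of DCA is guaranteed exactly when $\theta\le1/(N+1)$. Finite length for the full scheme is guaranteed exactly when $\theta\le1/(2N)$ (Theorem \ref{thm:euclid}). In the Polyak--\L ojasiewicz case $\theta=1/2$, the convergence theorem of \cite{LHP} thus extends to one real parameter and fails for two.

\medskip
\textbf{Organization of the paper.}
Section 2 fixes the setting. Section 3 proves the convergence theorem. Section 4 contains the examples and the resulting thresholds, and Section 5 lists what remains open.

\section{Background on the algorithm and on the size of the index set}

Let $g:\R^n\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, and let $(T,d)$ be a compact metric space. We suppose that $(x,t)\mapsto h_t(x)$ is continuous and that $\inf f>-\infty$. The active set is $M(x)=\{t:h_t(x)=h(x)\}$. Our first assumption is the following.

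\medskip\noindent
\textbf{(A1)} \textit{Each $h_t$ is differentiable and $\rho$-strongly convex, with a common $\rho>0$. For each bounded subset of $\R^n$ there is $L$ such that, for $x,x'$ in this set and $t,t'\in T$,}
\[
\|\nabla h_t(x)-\nabla h_{t'}(x')\|\le L\big(\|x-x'\|+d(t,t')\big).
\]
The Fr\'echet subdifferential of a piece is then $\partial f_t(x)=\partial g(x)-\nabla h_t(x)$.

\medskip\noindent\textbf{The algorithm.}
The convex subproblem of index $t$ at $x$ has the value
\begin{equation}\label{eq:model}
m_t(x):=\inf_y\{g(y)-h_t(x)-\langle\nabla h_t(x),y-x\rangle\}.
\end{equation}
Applied to the family $\{h_t\}$, iteration $k$ of \cite[Algorithm 1]{LHP} is as follows.
\begin{enumerate}
\item Choose a finite set $I(x^k)\subset T$ that meets $M(x^k)$.
\item Select $t_k\in I(x^k)$ with the smallest value $m_{t_k}(x^k)$.
\item Let $x^{k+1}$ be a solution of the subproblem of index $t_k$.
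\end{enumerate}
Any sequence obtained in this way is called a \emph{run}. This covers Updates 1 and 2 of \cite{LHP}, and each realization of the randomized Algorithms 2 and 3 there when applied to $\{h_t\}$. A \emph{DCA run} is a run with $t_k\in M(x^k)$ for all $k$, that is, DCA with the gradient of an active function as subgradient.

Put $\ell_k=\|x^{k+1}-x^k\|$. Strong convexity and the presence of an active index in $I(x^k)$ give
\begin{equation}\label{eq:descent}
f(x^{k+1})\le f_{t_k}(x^{k+1})\le m_{t_k}(x^k)-\frac\rho2\ell_k^2\le f(x^k)-\frac\rho2\ell_k^2 .
\end{equation}
Hence $f(x^k)$ decreases to a limit and $\ell_k\to0$.

\medskip\noindent\textbf{The \L ojasiewicz inequality for the pieces.}
Fix $\theta\in(0,1)$ and write $q:=1/(1-\theta)$, so that $q\theta=q-1$.

\medskip\noindent
\textbf{(A2)} \textit{For each limit point $\bar x$ of the run there are $\delta,\kappa>0$ and real numbers $c_t$, $t\in T$, such that}
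\[
|f_t(x)-c_t|^\theta\le\kappa\|x^*\|\qquad\text{for all } t\in T,\ x\in B(\bar x,\delta),\ x^*\in\partial f_t(x).
\]
For finite $T$ and $c_t=f_t(\bar x)$, this is the hypothesis of \cite[Theorem 3.3]{LHP} with a common exponent. Our examples have a real-valued $g$ and satisfy the stronger global inequality
\begin{equation}\label{eq:global}
(f_t(x)-\min f_t)^\theta\le\kappa\|x^*\|\qquad\text{for all } t\in T,\ x\in\R^n,\ x^*\in\partial f_t(x).
\end{equation}
In them $f_t-\min f_t$ is uniformly bounded on bounded sets, so they satisfy (A2) with every exponent in $[\theta,1)$.

\medskip\noindent\textbf{The size of $T$.}
Let $\mathcal N(T,\varepsilon)$ be the least number of balls of radius $\varepsilon$ covering $T$, and let
\[
\dimB T=\limsup_{\varepsilon\to0}\frac{\ln\mathcal N(T,\varepsilon)}{\ln(1/\varepsilon)},\qquad
\mathcal M_s(T)=\sup_{S}\ \min_{\mathcal T}\sum_{\{t,t'\}\in\mathcal T}d(t,t')^s\quad(s>0).
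\]
Here $S$ ranges over the finite subsets of $T$, and $\mathcal T$ over the edge sets of spanning trees of $S$. The next lemma is known (see \cite{KLS}); we recall its proof.

\begin{lemma}\label{lem:tree}
One has $\mathcal M_s(T)<\infty$ if $\dimB T<s$, and also if $T\subset\R^N$ with the Euclidean distance and $N\le s$.
\end{lemma}

\begin{proof}
Let $\dimB T<D<s$. List $S$ so that each point is as far as possible from the set of its predecessors. Join the $i$-th point to its nearest predecessor, at distance $r_i$. The first $i$ points are $r_i$-separated, so $i\le\mathcal N(T,r_i/3)\le Cr_i^{-D}$. Thus $\sum r_i^s\le C'\sum i^{-s/D}<\infty$.

In the second case, cover $T$ by a Peano curve $\pi:[0,1]\to\R^N$ with $\|\pi(r)-\pi(r')\|^N\le C|r-r'|$ \cite{Mi}. Choose a preimage of each point of $S$, and join the points in the order of these preimages. The $N$-th powers of the edge lengths add up to at most $C$. Since $T$ is bounded, the claim follows for all $s\ge N$.
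\end{proof}

Below, $c$ and $C$ denote positive constants whose values may change from line to line.

\section{Convergence below the critical dimension}

The proof rests on one observation. Suppose that a piece is nearly critical at a late iterate. At an earlier iterate its value is higher, so by (A2) it is steep there. It must therefore be far, in $T$, from the piece that was nearly critical at that earlier time. The levels at which a run slows down are thus controlled by the geometry of $T$. We measure them by a sum of powers of their gaps, an idea familiar from quantitative forms of Sard's theorem \cite{BN,Yo}.

\begin{theorem}\label{thm:pos}
Assume (A1), and let $\{x^k\}$ be a bounded run satisfying (A2). Set
\[
s=\begin{cases}(1-\theta)/\theta&\text{if $\theta\ge1/2$ or $\{x^k\}$ is a DCA run},\\ 1/(2\theta)&\text{otherwise.}\end{cases}
\]
If $\mathcal M_s(T)<\infty$, then $\sum_k\|x^{k+1}-x^k\|<\infty$, and so $\{x^k\}$ converges. This applies when $\dimB T<s$, and when $T\subset\R^N$ with $N\le s$.
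\end{theorem}

\begin{proof}
Put $F_k=f(x^k)$ and $\Phi_k=f_{t_k}(x^{k+1})$. By \eqref{eq:descent}, $F_{k+1}\le\Phi_k\le F_k$. Cover the set of limit points by balls $B(\bar x_i,\delta_i/2)$, $1\le i\le J$, such that (A2) holds on $B(\bar x_i,\delta_i)$ with numbers $c^i_t$ and a common $\kappa$. After dropping finitely many terms, $F_0$ is finite, $\ell_k\le1$, and each $x^{k+1}$ lies in one of the smaller balls, say the one of index $i_k$.

For every $t\in T$ we have $\nabla h_{t_k}(x^k)-\nabla h_t(x^{k+1})\in\partial f_t(x^{k+1})$. Hence (A1) and (A2) give
\begin{equation}\label{eq:cross}
|f_t(x^{k+1})-c_t^{i_k}|\le C\big(\ell_k+d(t_k,t)\big)^{1/\theta}.
\end{equation}

\textit{Step 1: the decrease in one step.}
Let $p=q$ for a DCA run with $\theta<1/2$, and let $p=2$ in all other cases. We claim that, for large $k$,
\begin{equation}\label{eq:p}
\ell_k^p\le C(F_k-\Phi_k).
\end{equation}
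For $p=2$ this is \eqref{eq:descent}. In the other case write $t=t_k$, $\bar c=c_t^{i_k}$ and $E=F_k-\Phi_k$. As $t$ is active, \eqref{eq:cross} gives $f_t(x^k)-\bar c\le E+C\ell_k^{1/\theta}$. Let $y$ minimize the coercive, lower semicontinuous function
\[
(f_t-\bar c)_+^{1-\theta}+\frac{1-\theta}{2\kappa}\|\cdot-x^k\|.
\]
Comparison with $x^k$ gives $\|y-x^k\|\le C(E+\ell_k^{1/\theta})^{1-\theta}$. In particular $y\in B(\bar x_{i_k},\delta_{i_k})$ for large $k$.

Suppose that $e:=f_t(y)-\bar c>0$. By lower semicontinuity and the concavity of $r\mapsto r^{1-\theta}$, the point $y$ is a local minimizer of $f_t+\frac{e^\theta}{2\kappa}\|\cdot-x^k\|$. By the convex sum rule, $\partial f_t(y)$ then contains a vector of norm at most $e^\theta/(2\kappa)$. This contradicts (A2), so $f_t(y)\le\bar c$.

Testing the subproblem at $y$ now gives $\Phi_k+\frac\rho2\ell_k^2\le\bar c+\frac L2\|y-x^k\|^2$. With \eqref{eq:cross}, we obtain
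\[
\ell_k^2\le C\big(\ell_k^{1/\theta}+\ell_k^{2(1-\theta)/\theta}+E^{2(1-\theta)}\big).
\]
Both powers of $\ell_k$ on the right exceed $2$, and $\ell_k\to0$. This proves \eqref{eq:p}. We drop more terms so that it holds for all $k$.

\textit{Step 2: separation of the indices.}
Let $w_k=\sum_{l=1}^k\ell_l^p$, with $w_0=0$. By \eqref{eq:p}, $w_k$ increases to a finite limit $w_\infty$, and $w_j-w_k\le C(F_{k+1}-\Phi_j)$ for $k<j$. If $i_k=i_j$, we use \eqref{eq:cross} with $t=t_j$ at both times $k$ and $j$:
\[
F_{k+1}-\Phi_j\le f_{t_j}(x^{k+1})-f_{t_j}(x^{j+1})\le C\big(\ell_k+\ell_j+d(t_k,t_j)\big)^{1/\theta}.
\]
Give $T'=T\times\{1,\dots,J\}$ the distance $d'$ that equals $d$ within a copy of $T$ and $d+1$ between different copies. Joining $J$ trees by $J-1$ edges shows that $\mathcal M_s(T')<\infty$. Put $\tau_k=(t_k,i_k)$. As $w_\infty<\infty$, there is $A>0$ such that, for all $j$ and $k$,
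\begin{equation}\label{eq:sep}
|w_j-w_k|\le A\big(\ell_j^{1/\theta}+\ell_k^{1/\theta}+d'(\tau_j,\tau_k)^{1/\theta}\big).
\end{equation}

Fix $K$ and scan the indices $0,\dots,K$ in order of nondecreasing $\ell_k$. Keep $k$ if $|w_k-w_j|>4A\ell_k^{1/\theta}$ for every $j$ kept before. Let $W$ be the set of the values $w_k$ of the kept indices. Then
\begin{equation}\label{eq:near}
\dist(w_k,W)\le4A\ell_k^{1/\theta}\qquad(0\le k\le K).
\end{equation}
For distinct kept indices $j,k$, the first two terms on the right of \eqref{eq:sep} contribute at most $|w_j-w_k|/2$. Therefore
\begin{equation}\label{eq:holder}
0<|w_j-w_k|\le2A\,d'(\tau_j,\tau_k)^{1/\theta}.
\end{equation}

\textit{Step 3: the length.}
Put $\sigma=s\theta\in(0,1)$ and $m=\min\{p,1/\theta\}$. Thus $(p,m,\sigma)=(2,1/\theta,1-\theta)$ if $\theta\ge1/2$, while $m=p=1/\sigma$ if $\theta<1/2$. In both cases $p+m(\sigma-1)=1$. The interval $[w_{k-1},w_k]$ has length $\ell_k^p$, and on it $\dist(\cdot,W)\le C\ell_k^m$ by \eqref{eq:near}. Consequently
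\begin{equation}\label{eq:gaps}
\sum_{k=1}^K\ell_k\le C\int_0^{w_K}\dist(w,W)^{\sigma-1}\,dw\le C\Big(w_\infty^\sigma+\sum_i\gamma_i^\sigma\Big),
\end{equation}
where the $\gamma_i$ are the gaps between consecutive points of $W$.

Take any spanning tree of $W$ and any $r>0$. Edges of length at most $r$ cannot cross a gap longer than $r$. Hence the tree has at least as many edges longer than $r$ as there are such gaps. Integrating against $\sigma r^{\sigma-1}dr$ shows that $\sum_i\gamma_i^\sigma$ is at most the sum of the $\sigma$-th powers of its edge lengths. We apply this to the tree induced by an optimal spanning tree of the kept points $\tau_k$, which are distinct by \eqref{eq:holder}. The same inequality then gives
\[
\sum_i\gamma_i^\sigma\le(2A)^\sigma\mathcal M_s(T').
\]
Thus \eqref{eq:gaps} is bounded independently of $K$.
\end{proof}

\begin{remark}\label{rem:notKL}
The hypotheses do not imply a \L ojasiewicz inequality for $f$. Take $n=1$, $g(x)=2x^2$, $T=\{0\}\cup\{2^{-j}:j\ge0\}$ and $f_t(x)=(x-t)^2+t^3/10$. The theorem applies with $\theta=1/2$. Yet each $2^{-j}$ is a local minimizer of $f$ with a positive value, while $f(0)=0$.
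\end{remark}

\section{Examples above the critical dimension}

\subsection{Case 1: the exponent is larger than $1/2$}

\begin{theorem}\label{thm:large}
Let $\theta\in(1/2,1)$ and $D>(1-\theta)/\theta$. There are programs $(P)$ on $\R^3$ satisfying (A1) and \eqref{eq:global}, one with $T=[0,1]$ and one with $T$ countable and $\dimB T<D$, that have the following property. For a suitable $x^0$, every run from $x^0$ is bounded and its limit points form a circle. Each point of this circle minimizes every piece.
\end{theorem}

By the last assertion, (A2) holds here with $c_t=f_t(\bar x)$, as in \cite{LHP}. We begin with a variant of the classical spiral function \cite{AMA,PdM}. The main task will be to represent it as the envelope of a small family of uniformly \L ojasiewicz pieces.

Write $u\in\R^2$ with $\|u\|>1$ as $u=(1+1/\zeta)(\cos\omega,\sin\omega)$, and set
\[
\phi(u)=\exp\big(-\zeta-2\sin(\omega-\zeta)\big).
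\]
Put $\phi=0$ on the closed unit disc. Then $\phi$ is $C^\infty$, and it is bounded together with its first and second derivatives. Since $\|\nabla\phi\|\le C(1+\zeta^2)\phi$, we have $\|\nabla\phi\|\le C_\beta\phi^\beta$ for each $\beta\in(0,1)$. Moreover $(\partial_\omega+\partial_\zeta)\phi=-\phi$, and this vector field has norm less than $3$ for $\zeta\ge1$. Hence
\begin{equation}\label{eq:philow}
\|\nabla\phi\|\ge\phi/3\qquad\text{wherever }\phi\le e^{-3}.
\end{equation}

\begin{lemma}\label{lem:spiral}
Let $0<\underline\lambda\le\overline\lambda$, and let $u^0$ have coordinates $\omega=\zeta$ with $\zeta$ large enough. Suppose that $u^{k+1}=u^k-\lambda_k\nabla\phi(u^k)$ with $\lambda_k\in[\underline\lambda,\overline\lambda]$. Then $0<\phi(u^{k+1})<\phi(u^k)$ at each step, and the limit points of $\{u^k\}$ form the unit circle.
\end{lemma}

\begin{proof}
Put $\psi=\omega-\zeta$, with $\omega$ followed continuously along the steps. The radial and angular components of $-\nabla\phi$ are $\zeta^2\phi\,(2\cos\psi-1)$ and $2\phi\cos\psi/\|u\|$. As $\zeta\to\infty$, a step therefore stays outside the disc and satisfies, uniformly,
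\[
\omega^+-\omega=O(\phi),\qquad \psi^+-\psi=\lambda_k\zeta^4\phi\,\big(2\cos\psi-1+o(1)\big).
\]
The last increment tends to $0$. It is positive near $\psi=0$ and negative near $\psi=\pi/2$. So the condition $\psi\in[0,\pi/2]$ is preserved while $\zeta$ is large.

Since $\nabla^2\phi\to0$ at the unit circle, \eqref{eq:philow} gives $\phi^+\le\phi-\underline\lambda\phi^2/18$ for large $\zeta$. Also $|\zeta+\ln\phi|\le2$. By induction $\zeta_k$ stays large, $\phi(u^k)$ decreases to $0$, and $\zeta_k\to\infty$. Thus $\omega_k=\zeta_k+\psi_k$ tends to infinity with increments tending to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Here $q>2$. Fix $\mu\in(1/2,\theta)$ with $(1-\theta)/\mu<D$.

\textit{Step 1: a profile without critical points.}
Let $P_0(a)=2\operatorname{sgn}(a)|a|^{1/q}$. Choose smooth functions on $\R$ as follows.
\begin{itemize}
\item $P'>0$, $P=P_0$ for $|a|\ge6$, $P(a)=a^{1/q}$ on $[2,4]$, and $P(a)>a^{1/q}$ on $[0,\infty)\setminus[2,4]$.
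\item $Q\ge\max\{1,|P|\}$, and $Q=|P|$ for $|a|\ge6$.
\item $\chi_1$ has compact support, $\chi_1=1$ on $[-1,1]$, and $|\chi_1'|\le1/2$.
\item $0\le\chi_2\le1$, $\chi_2=1$ on $[1,5]$, and $\chi_2=0$ outside $[0,6]$.
\end{itemize}
Define the $C^2$ function
\[
U(a,z)=z+P(a)\chi_1\big(z/Q(a)\big)-\chi_2(a)\,z(1-z^2)_+^3 .
\]
Outside the box $\Omega=[0,6]\times[-1,1]$ we have $\partial_zU\ge1/2$. In the box,
\[
\partial_zU=1-\chi_2(a)(1-z^2)^2(1-7z^2).
\]
This can vanish only for $z=0$, where $\partial_aU=P'>0$. Thus $\|\nabla U\|\ge c$ on $\Omega$. Note that $\partial_zU(a,0)=0$ for $a\in[1,5]$.

For $\gamma>0$ set $G(\gamma,b,z)=\gamma\,U(b/\gamma,z/\gamma^{1/q})_+^q$. Outside a compact set, $U$ equals
\[
U_0(a,z)=z+P_0(a)\chi_1\big(z/|P_0(a)|\big),\qquad U_0(0,z)=z.
\]
So $G(\gamma,b,z)=U_0(b,z)_+^q$ when $\gamma$ is small compared with $|b|+|z|^q$, and we use this formula for $\gamma=0$. Then $G$ is continuous on $[0,\infty)\times\R^2$ and $C^2$ away from the origin. It satisfies $G(\lambda\gamma,\lambda b,\lambda^{1/q}z)=\lambda G(\gamma,b,z)$ for $\lambda>0$. Therefore
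\begin{equation}\label{eq:hom}
|\partial_\gamma^i\partial_b^j\partial_z^lG|\le C\big(\gamma+|b|+|z|^q\big)^{1-i-j-l/q}\qquad(i+j+l\le2).
\end{equation}

\textit{Step 2: the pieces.}
Fix $t_*>0$ with $7t_*\le e^{-3}$ and $t_*^{1-1/\theta}\ge6$. For $t\in[0,t_*]$ and $x=(u,z)\in\R^2\times\R$, put
\[
\gamma=t^{1/\theta},\qquad f_t(x)=t+G\big(\gamma,\phi(u)-t,z\big),\qquad R=\gamma+|\phi(u)-t|+|z|^q .
\]
For $t>0$ write also $a=(\phi(u)-t)/\gamma$. As $\phi$ is bounded, there is $z_*$ such that $f_t=t+z_+^q$ for $|z|\ge z_*$.

On the slab $|z|\le z_*$ the quantity $R$ is bounded, and $\phi\le t+|\phi-t|\le CR^\theta$. Hence $\|\nabla\phi\|\le CR^\mu$. Since $1/q<1/2<\mu<\theta$, the chain rule and \eqref{eq:hom} give, on this slab and for $t>0$,
\begin{equation}\label{eq:bounds}
\begin{gathered}
\|\nabla f_t\|\le CR^\mu,\qquad \|\partial_t\nabla f_t\|\le CR^{\mu-1},\\
\|\nabla^2f_t\|\le C\big(1+R^{2\mu-1}+R^{\mu-1/q}+R^{1-2/q}\big)\le C.
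\end{gathered}
\end{equation}
The functions $f_t-z_+^q$, $t>0$, thus have uniformly Lipschitz gradients on $\R^3$. As $f_t\to f_0$ pointwise when $t\to0$, the same holds for $t=0$, and $\nabla f_t\to\nabla f_0$. Set
\[
g(x)=\frac\Lambda2\|x\|^2+z_+^q,\qquad h_t=g-f_t .
\]
For large $\Lambda$, the $h_t$ are uniformly strongly convex with uniformly Lipschitz gradients.

We have $\min f_t=t$. This value is attained wherever $\phi(u)=0$ and $z=0$: for $t=0$ this is clear, and for $t>0$ we have $a\le-6$ there. For $t>0$, with $U$ evaluated at $(a,z/\gamma^{1/q})$,
\[
(f_t-t)^\theta=t\,U_+^{q-1},\qquad \nabla f_t=q\,U_+^{q-1}\big(\partial_aU\,\nabla\phi,\ t\,\partial_zU\big).
\]
Outside $\Omega$, the second component gives \eqref{eq:global}. In $\Omega$ we have $t\le\phi\le7t$, so $\|\nabla\phi\|\ge t/3$ by \eqref{eq:philow}, and \eqref{eq:global} follows from $\|\nabla U\|\ge c$. The case $t=0$ follows by passing to the limit.

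\textit{Step 3: the index sets.}
We integrate the second bound in \eqref{eq:bounds} with respect to $t$, using first $R\ge|\phi-t|$ and then $R\ge t^{1/\theta}$. With $\nu=1-(1-\mu)/\theta>0$, this gives
\[
\|\nabla h_t(x)-\nabla h_{t'}(x)\|\le C\min\big\{|t-t'|^\mu,\ |t^\nu-t'^\nu|\big\}.
\]
So the whole family satisfies (A1) when it is indexed by $(t/t_*)^\nu\in[0,1]$.

For the countable family, keep $t=0$ and the values $r_j=((q-1)/j)^{q-1}$ that do not exceed $t_*$, with the distance $|t-t'|^\mu$. Again (A1) holds. This set is covered by $O(\varepsilon^{-1/q})$ ordinary intervals of length $\varepsilon$, so $\dimB T\le1/(q\mu)<D$.

Since $r_j-r_{j+1}\sim r_j^{1/\theta}\sim r_{j+1}^{1/\theta}$, consecutive intervals $[r_j+2r_j^{1/\theta},r_j+4r_j^{1/\theta}]$ overlap for large $j$. Hence there is $\phi_*>0$ such that, whenever $0<\phi(u)\le\phi_*$, both families contain a piece with $a\in[2,4]$.

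\textit{Step 4: the runs.}
Let $x=(u,0)$ with $0<\phi(u)\le\phi_*$. For $t>0$,
\[
f_t(x)-\phi(u)=\gamma\big(P(a)_+^q-a\big).
\]
The bracket is nonnegative, vanishes on $[2,4]$, and is at least $c(1+|a|)$ outside $[1,5]$. Also $f_0(x)=2^q\phi(u)$. It follows that $f(x)=\phi(u)$, and that $f_t(x)\ge f(x)+cR$ if $t=0$ or $a\notin[1,5]$. For such $t$, the strong convexity of $g$ and \eqref{eq:bounds} give
\[
m_t(x)\ge f_t(x)-\frac{\|\nabla f_t(x)\|^2}{2\Lambda}\ge f(x)+cR-\frac{C}{\Lambda}R^{2\mu}>f(x),
\]
provided that $\Lambda$ was chosen large enough. By \eqref{eq:descent}, such an index is never selected.

The selected index therefore has $a\in[1,5]$, and then $\nabla f_t(x)=\big((P^q)'(a)\nabla\phi(u),0\big)$. The next iterate is $(u-\lambda\nabla\phi(u),0)$, where $\lambda=(P^q)'(a)/\Lambda$ lies in a fixed compact subset of $(0,\infty)$. Take $x^0=(u^0,0)$ with $u^0$ as in Lemma \ref{lem:spiral} and $\phi(u^0)\le\phi_*$. By induction, the lemma applies to every run from $x^0$.
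\end{proof}

\subsection{Case 2: the exponent is smaller than $1/2$}

\begin{theorem}\label{thm:small}
Let $\theta\in(0,1/2)$ and $D>(1-\theta)/\theta$. For some $n$ there is a program $(P)$ on $\R^n$ with convex pieces that satisfies (A1), \eqref{eq:global} and $\dimB T<D$, and has the following property. For a suitable $x^0$, every run from $x^0$ is bounded and its limit points form a simple closed curve.
\end{theorem}

Now $1<q<2$. We need a convex function that rises above a supporting hyperplane at rate $\|x-\bar x\|^q$ at every point $\bar x$ of a curve. We use a fractal curve whose scales are placed cyclically in orthogonal planes, as in Assouad's embedding theorem \cite{As}. Let $\T=\R/2\pi\mathbb Z$, with arc distance $|\omega-\omega'|$.

\begin{lemma}\label{lem:curve}
Let $a,b\in(0,1)$. There are an integer $H$ and continuous maps $\xi,\eta:\T\to\R^{2H}$ and $\Gamma:\T\to\R$ such that, for all $\omega,\omega'\in\T$ and $r=|\omega-\omega'|$,
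\begin{gather*}
\|\xi(\omega)-\xi(\omega')\|\le Cr^a,\qquad \|\eta(\omega)-\eta(\omega')\|\le Cr^b,\\
cr^{a+b}\le B(\omega,\omega'):=\Gamma(\omega)-\Gamma(\omega')-\langle\eta(\omega'),\xi(\omega)-\xi(\omega')\rangle\le Cr^{a+b}.
\end{gather*}
Moreover, $\xi$ is injective.
\end{lemma}

\begin{proof}
Identify $\R^{2H}$ with $\mathbb C^H$, with standard basis $e_0,\dots,e_{H-1}$. For $m\ge0$ let $u_m(\omega)=\exp(i2^m\omega)\,e_{m\bmod H}$. Define
\[
\xi=\sum_l2^{-al}u_l,\qquad \eta=\sum_m2^{-bm}u_m,\qquad
\Gamma(\omega)=\sum_{l,m}2^{-al-bm}\int_0^\omega\langle u_m,u_l'\rangle .
\]
At $\tau$, the integrand equals $2^l\sin((2^m-2^l)\tau)$ if $l\equiv m\pmod H$, and $0$ otherwise. Its integral vanishes over a period, and has modulus at most $4$ over any interval. So the three series converge uniformly and define maps on $\T$.

Represent $\omega,\omega'$ by real numbers at distance $r\in(0,\pi]$. Then $B(\omega,\omega')=\sum_{l,m}2^{-al-bm}J_{lm}$, where
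\[
J_{lm}=\int_{\omega'}^\omega\langle u_m(\tau)-u_m(\omega'),u_l'(\tau)\rangle\,d\tau
=\int_{\omega'}^\omega\langle u_m'(\tau),u_l(\omega)-u_l(\tau)\rangle\,d\tau .
\]
We have $J_{mm}=1-\cos(2^mr)$, and $J_{lm}=0$ unless $l\equiv m\pmod H$. With $\lambda_l=\min\{1,2^lr\}$, we also have $|J_{lm}|\le6\lambda_l\lambda_m$. Indeed, this follows from the first integral if $2^lr\le1$, and from the second if $2^mr\le1$. Otherwise it follows from $|J_{lm}|\le4+2$.

Choose $m_0\ge0$ with $\pi/2<2^{m_0}r\le\pi$, and let $\nu=\min\{a,b,1-a,1-b\}$. Then
\[
2^{-al}\lambda_l\le\pi\,2^{-am_0}2^{-\nu|l-m_0|},\qquad 2^{-bm}\lambda_m\le\pi\,2^{-bm_0}2^{-\nu|m-m_0|}.
\]
As $\|u_l(\omega)-u_l(\omega')\|\le2\lambda_l$, summation gives the three upper bounds. The diagonal terms of $B$ are nonnegative and $J_{m_0m_0}\ge1$. Hence
\[
B(\omega,\omega')\ge2^{-(a+b)m_0}\Big(1-6\pi^2\sum_{j,j'\in\mathbb Z,\ |j-j'|\ge H}2^{-\nu(|j|+|j'|)}\Big).
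\]
The bracket is at least $1/2$ for large $H$, which gives the lower bound. Finally, $\xi$ is injective because
\[
\langle\eta(\omega)-\eta(\omega'),\xi(\omega)-\xi(\omega')\rangle=B(\omega,\omega')+B(\omega',\omega)>0 .\qedhere
\]
\end{proof}

\noindent\textbf{Programs built on the curve.}
Fix $a\in(1/q,1)$ and $b=a(q-1)$, so that $a+b=aq\in(1,2)$. Let $T$ be a compact subset of $\T\times[0,1]$ in which any two points $t=(\omega,v)$ and $t'=(\omega',v')$ satisfy
\begin{equation}\label{eq:alt}
|v-v'|\le|\omega-\omega'|\qquad\text{or}\qquad\min\{v,v'\}\le\tfrac12\max\{v,v'\}.
\end{equation}
Give $T$ the distance $d(t,t')=(|\omega-\omega'|+|v-v'|)^b$. In $\R^{2H+1}$, define
\[
X_t=(\xi(\omega),v),\qquad Y_t=(\eta(\omega),v^{q-1}),\qquad
A_t(x)=\Gamma(\omega)+\frac{v^q}q+\langle Y_t,x-X_t\rangle .
\]
The map $t\mapsto Y_t$ is Lipschitz for $d$, because $b<q-1<1$. Moreover,
\[
\mathcal B(t,t'):=A_t(X_t)-A_{t'}(X_t)=B(\omega,\omega')+\Big[\frac{v^q}q-\frac{v'^q}q-v'^{q-1}(v-v')\Big].
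\]
The bracket is nonnegative. In the second case of \eqref{eq:alt} it is at least $c|v-v'|^q$, by strict convexity and homogeneity. In the first case $|v-v'|^q\le CB(\omega,\omega')$. In both cases $\|\xi(\omega)-\xi(\omega')\|^q\le CB(\omega,\omega')$. So there is $c_*>0$ with
\begin{equation}\label{eq:B}
\mathcal B(t,t')\ge c_*\|X_t-X_{t'}\|^q\qquad(t,t'\in T).
\end{equation}
The real-valued convex function $g_0=\max_{t\in T}\{A_t+c_*\|\cdot-X_t\|^q\}$ therefore satisfies $g_0(X_t)=A_t(X_t)$. Given $\rho>0$ and a continuous function $t\mapsto c_t\ge0$, set
\[
g=g_0+\frac\rho2\|\cdot\|^2,\qquad h_t=A_t-c_t+\frac\rho2\|\cdot\|^2 .
\]
Then (A1) holds. The pieces $f_t=g_0-A_t+c_t$ are convex, and
\begin{equation}\label{eq:growth}
f_t(X_t)=c_t,\qquad f_t(x)\ge c_t+c_*\|x-X_t\|^q .
\end{equation}
For $x^*\in\partial f_t(x)$ we get
\[
f_t(x)-c_t\le\|x^*\|\,\|x-X_t\|\le C\|x^*\|(f_t(x)-c_t)^{1-\theta},
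\]
which gives \eqref{eq:global}. The subproblem \eqref{eq:model} is the minimization of $f_t+\frac\rho2\|\cdot-x\|^2$.

\begin{proof}[Proof of Theorem \ref{thm:small}]
Since $1/(q-1)=(1-\theta)/\theta$, we can choose $a$ so close to $1$ that $1/b<D$. Take
\[
T=\{(\omega\bmod2\pi,\ e^{-\omega}):\omega\ge0\}\cup(\T\times\{0\}),\qquad c_{(\omega,v)}=v^4,\qquad\rho=1 .
\]
If the second case of \eqref{eq:alt} fails, both points lie on the spiral and their parameters differ by less than $\ln2$. The first case then holds. In the flat metric, the part of $T$ with $v\le\varepsilon$ is covered by $O(1/\varepsilon)$ balls of radius $\varepsilon$, and the rest is a curve of length $O(\ln(1/\varepsilon))$. Hence $\dimB T\le1/b<D$.

Start at $x^0=X_{t_{-1}}$, where $t_{-1}\in T$ has a small second coordinate $v_0>0$. For any run, let $v_k$ be the second coordinate of $t_{k-1}$. By \eqref{eq:descent}, $v_{k+1}^4\le f(x^k)\le v_0^4$. We claim that
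\begin{equation}\label{eq:ind}
v_k>0\qquad\text{and}\qquad f_{t_{k-1}}(x^k)\le2v_k^4 .
\end{equation}
This holds for $k=0$. If it holds for $k$, then \eqref{eq:descent} gives $\ell_k\le2v_k^2$ and $f_{t_k}(x^{k+1})\le2v_k^4$. By \eqref{eq:growth} and $q<2$,
\begin{equation}\label{eq:track}
\|x^k-X_{t_{k-1}}\|+\|x^{k+1}-X_{t_k}\|\le Cv_k^2,\qquad\text{and so}\qquad|v_{k+1}-v_k|\le Cv_k^2 .
\end{equation}
The constants do not depend on $v_0$. Thus $v_{k+1}\ge v_k/2$ if $v_0$ is small. Since $x^k-x^{k+1}\in\partial f_{t_k}(x^{k+1})$, inequality \eqref{eq:global} gives
\[
f_{t_k}(x^{k+1})\le v_{k+1}^4+Cv_k^{2/\theta}.
\]
As $2/\theta>4$, this proves \eqref{eq:ind} for $k+1$ when $v_0$ is small. By \eqref{eq:track}, the run is bounded.

Next we show that $F:=\lim f(x^k)$ is $0$. Pick $s_k\in I(x^k)\cap M(x^k)$. For every $y$,
\[
F\le m_{t_k}(x^k)\le m_{s_k}(x^k)\le f_{s_k}(y)+\tfrac12\|y-x^k\|^2 .
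\]
Let $(\bar x,\bar t)$ be a limit point of $(x^k,s_k)$. Then
\[
f(\bar x)=f_{\bar t}(\bar x)=F\le f_{\bar t}(y)+\tfrac12\|y-\bar x\|^2\qquad\text{for all }y.
\]
So $\bar x$ minimizes the convex function $f_{\bar t}$, which means that $\bar x=X_{\bar t}$ and $F=c_{\bar t}$. If $F>0$, then $\bar t$ lies on the spiral. Let $t'$ be obtained by increasing its parameter by a small $r>0$. Since $1<aq<2$,
\[
f_{t'}(\bar x)=Fe^{-4r}+\mathcal B(\bar t,t')=Fe^{-4r}+O(r^{aq})<F .
\]
This contradicts $f(\bar x)=F$.

Hence $F=0$ and $v_k\to0$. By \eqref{eq:track}, the parameters $-\ln v_k$ tend to infinity with increments tending to $0$, and $\|x^k-X_{t_{k-1}}\|\to0$. The set of limit points is therefore $\xi(\T)\times\{0\}$.
\end{proof}

\begin{remark}\label{rem:half}
For $\theta=1/2$ and $D>1$, apply Theorem \ref{thm:small} with an exponent slightly below $1/2$. The resulting program satisfies (A2) with $\theta=1/2$. In Theorems \ref{thm:large} and \ref{thm:small} all limit points are global minimizers of $f$, so there is no conflict with the stationarity results of \cite{LHP}.
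\end{remark}

For $\theta<1/2$, Theorem \ref{thm:pos} asks more of $T$ when inactive indices may be selected. The next result shows that this is necessary.

\begin{theorem}\label{thm:zigzag}
Let $\theta\in(0,1/2)$. For some $n$ there is a program $(P)$ on $\R^n$ with convex pieces that satisfies (A1), \eqref{eq:global} and $\dimB T\le1/(2\theta)$, and has a bounded run of infinite length with $|I(x^k)|=2$ for all $k$.
\end{theorem}

\begin{proof}
Fix $a\in(1/q,1)$ and define $\beta>0$ by $(1+\beta)aq=2$. For $j\ge1$ put $\omega_j=j^{-\beta}$. Put $v_j=0$ for even $j$, and $v_j=2^{-\lfloor\log_2j\rfloor}$ for odd $j$. Let $T$ consist of the points $(\omega_j,v_j)$, labelled $j$, and of $(0,0)$, labelled $\infty$. Condition \eqref{eq:alt} holds. In the flat metric, $T$ is covered by $O(\varepsilon^{-1/(1+\beta)}\ln(1/\varepsilon))$ balls of radius $\varepsilon$. Hence $\dimB T\le1/((1+\beta)b)=1/(2\theta)$. Since $(1+\beta)a=2/q>1$, we also have
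\begin{equation}\label{eq:zig}
\frac1{j+1}\le\|X_{j+1}-X_j\|\le\frac Cj .
\end{equation}

As $aq>1$, for $i<j\le\infty$ we have
\[
|\omega_i-\omega_j|^{aq}\ge\sum_{i\le l<j}(\omega_l-\omega_{l+1})^{aq}\ge c\Big(\frac1i-\frac1j\Big).
\]
Thus $\mathcal B(i,j)\ge c|1/i-1/j|$ for all $i,j$. For finite $j$ and $i\ne j$, it follows that $\mathcal B(i,j)^\theta\ge cj^{-2\theta}\ge c/j$. Also $\mathcal B(i,j)^{1-\theta}\ge c\|X_i-X_j\|$ by \eqref{eq:B}. So for some $\alpha>0$ and all $i,j\in T$,
\[
\mathcal B(i,j)\ge\alpha\Big|\frac1i-\frac1j\Big|,\qquad \mathcal B(i,j)\ge\frac\alpha j\|X_i-X_j\| .
\]
Take $c_j=\alpha/j$, and replace $g_0$ by its maximum with all the functions $A_j+c_j\|\cdot-X_j\|$. By the second inequality, the values $g_0(X_i)$ do not change. Hence \eqref{eq:growth} and \eqref{eq:global} still hold, and $\partial f_j(X_j)$ now contains the closed ball of radius $c_j$ about $0$. By the first inequality, $j\in M(X_j)$.

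By \eqref{eq:zig}, we can choose $\rho>0$ such that, for all finite $j$,
\[
\rho\|X_{j+1}-X_j\|\le c_{j+1},\qquad c_{j+1}+\frac\rho2\|X_{j+1}-X_j\|^2<c_j .
\]
At $X_j$ take $I=\{j,j+1\}$. The first condition shows that $X_{j+1}$ solves the subproblem of index $j+1$. The second shows that $m_{j+1}(X_j)<c_j=m_j(X_j)$. So $X_1,X_2,\dots$ is a run, and it has infinite length by \eqref{eq:zig}.
\end{proof}

\subsection{Index sets in a Euclidean space}

We use the following theorem of Balka and Keleti \cite{BK}. If $S$ and $T$ are compact metric spaces and the Hausdorff dimension of $S$ exceeds $\dimB T$, then there is a Lipschitz map from a compact subset of $S$ onto $T$.

\begin{theorem}\label{thm:euclid}
Fix an integer $N\ge1$ and $\theta\in(0,1)$. Consider all programs $(P)$, in any number of variables, that satisfy (A1) for a compact set $T\subset\R^N$ with the Euclidean distance. Consider their bounded runs satisfying (A2) with exponent $\theta$.
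\begin{itemize}
\item[(a)] All such DCA runs converge if and only if $\theta\le1/(N+1)$.
\item[(b)] All such runs have finite length if and only if $\theta\le1/(2N)$.
\item[(c)] For $N=1$, all such runs converge if and only if $\theta\le1/2$. This remains true if only $T=[0,1]$ is allowed.
\end{itemize}
\end{theorem}

\begin{proof}
Each condition on $\theta$ implies $N\le s$ in Theorem \ref{thm:pos}, which proves sufficiency. For $N=1$, necessity follows from Theorem \ref{thm:large}.

Let $N\ge2$ and $\theta>1/(N+1)$. Choose $\theta'\le\theta$ with $1/(N+1)<\theta'<1/2$. Theorem \ref{thm:small}, applied with $\theta'$ and $D=N$, gives a program with $\dimB T<N$ and divergent DCA runs. Let $\pi$ be a Lipschitz map from a compact set $S\subset[0,1]^N$ onto $T$. The family $\{h_{\pi(r)}\}_{r\in S}$ satisfies (A1) and has the same runs, and these satisfy (A2) with exponent $\theta$. This proves (a). Part (b) follows in the same way from Theorem \ref{thm:zigzag}, with $\theta'\le\theta$ chosen in $(1/(2N),1/2)$.
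\end{proof}

\section{Conclusion}

Under (A1) and (A2), the convergence theorem of \cite{LHP} extends to infinite index sets, but only to small ones. For DCA runs, and for all runs when $\theta\ge1/2$, the critical dimension is $(1-\theta)/\theta$. Above it, no deterministic or random rule for choosing $I(x^k)\subset T$ can guarantee convergence.

Two cases are not settled here. For a general metric space of exactly the critical dimension, we have only the sufficient condition $\mathcal M_s(T)<\infty$. For $\theta<1/2$ and dimensions between $1/(2\theta)$ and $(1-\theta)/\theta$, runs that select inactive indices can have infinite length, and we do not know whether they can also fail to converge.

\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, \textit{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp.~531--547.
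\bibitem{As} P. Assouad, \textit{Plongements lipschitziens dans $\R^n$}, Bull. Soc. Math. France, 111 (1983), pp.~429--448.
\bibitem{AB} H. Attouch and J. Bolte, \textit{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Math. Program., 116 (2009), pp.~5--16.
\bibitem{BK} R. Balka and T. Keleti, \textit{Lipschitz images and dimensions}, Adv. Math., 446 (2024).
\bibitem{BB} S. Banert and R. I. Bo\c t, \textit{A general double-proximal gradient algorithm for d.c. programming}, Math. Program., 178 (2019), pp.~301--326.
\bibitem{BN} S. M. Bates and A. Norton, \textit{On sets of critical values in the real line}, Duke Math. J., 83 (1996), pp.~399--413.
\bibitem{DT} H. Dong and M. Tao, \textit{On the linear convergence to weak/standard d-stationary points of DCA-based algorithms for structured nonsmooth DC programming}, J. Optim. Theory Appl., 189 (2021).
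\bibitem{KLS} G. Kozma, Z. Lotker and G. Stupp, \textit{The minimal spanning tree and the upper box dimension}, Proc. Amer. Math. Soc., 134 (2006), pp.~1183--1187.
\bibitem{LHP18} H. A. Le Thi, V. N. Huynh and T. Pham Dinh, \textit{Convergence analysis of difference-of-convex algorithm with subanalytic data}, J. Optim. Theory Appl., 179 (2018), pp.~103--126.
\bibitem{LHP} H. A. Le Thi, V. N. Huynh and T. Pham Dinh, \textit{A unified approach for finding directional stationary points of DC programs}, arXiv:2605.15838, 2026.
\bibitem{LZS} Z. Lu, Z. Zhou and Z. Sun, \textit{Enhanced proximal DC algorithms with extrapolation for a class of structured nonsmooth DC minimization}, Math. Program., 176 (2019), pp.~369--401.
\bibitem{Mi} S. C. Milne, \textit{Peano curves and smoothness of functions}, Adv. Math., 35 (1980), pp.~129--157.
\bibitem{Niu} Y.-S. Niu, \textit{On the convergence analysis of DCA}, arXiv:2211.10942, 2022.
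\bibitem{PdM} J. Palis and W. de Melo, \textit{Geometric Theory of Dynamical Systems}, Springer, 1982.
\bibitem{PRA} J.-S. Pang, M. Razaviyayn and A. Alvarado, \textit{Computing B-stationary points of nonsmooth DC programs}, Math. Oper. Res., 42 (2017), pp.~95--118.
\bibitem{Yo} Y. Yomdin, \textit{The geometry of critical and near-critical values of differentiable mappings}, Math. Ann., 264 (1983), pp.~495--515.
\end{thebibliography}

\end{document}
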